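\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\reg}{\mathrm{reg}}

\title{The Price of Convexity in Regression with Cost-based Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with cost-based rejection, a regressor and a rejector are trained together, and the model may pay a fixed cost instead of predicting. The hinge-type surrogate of Cheng et al.\ (2023) has a linear regret transfer bound, but it is not jointly convex in the two models. We show that the two properties are incompatible. For labels in $\R^k$, every coercive convex regression loss and every positive cost, no jointly convex surrogate whose rejector has at most $k$ outputs transfers regret at a rate better than the square root. This holds for any acceptance rule, and it assumes no smoothness, strong convexity or existence of minimizers. The threshold is exact, since $k+1$ rejector outputs allow a linear bound. For the squared error, the best exponent is therefore $1/2$ with $1,\dots,k$ outputs and jumps to $1$ with $k+1$ outputs. We also show that the gap affects empirical risk minimization, whose worst-case rate deteriorates from $n^{-1/2}$ to at best $n^{-1/4}$.
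\end{abstract}

\section{Introduction}

A model with a reject option may decline to predict when an error would cost more than abstaining. A common design pairs a predictor with a separate rejector and trains both on one surrogate loss. One would like this loss to be \emph{jointly convex}, so that training linear or kernel models is a convex problem. One would also like a \emph{linear regret transfer bound}, so that any rate for the surrogate risk carries over to the target risk. In binary classification, Cortes et al.\ \cite{cortes} obtain both properties with a scalar rejector.

For regression, Cheng et al.\ \cite{cheng} proposed to weight two binary classification losses by the squared error and by the rejection cost. They gave a linear transfer bound for the hinge and sigmoid losses, and Mao et al.\ \cite{mao} extended the approach to other regression losses and to several experts. The convexity requirement was not met. Li et al.\ \cite{li} criticized this nonconvexity, observed that no convex surrogate had been proposed for the problem, and recommended training in two stages. This raises the question of whether a better surrogate could keep the linear bound of \cite{cheng} and also be jointly convex.

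Known lower bounds do not answer it. Square-root lower bounds have been proved for smooth and locally strongly convex surrogates \cite{fw}, for smooth classification losses \cite{growth}, and for proper losses \cite{bao}. These need assumptions beyond convexity, because every discrete target has convex surrogates with linear bounds \cite{fw}, even smooth ones \cite{cao}. Lower bounds on the number of outputs \cite{ra,ffw} do cover general convex surrogates. However, they concern consistency, and for the squared error one rejector output is enough for consistency.

We give a negative answer and find the exact number of rejector outputs at which it becomes positive. Our contributions are as follows:
\begin{itemize}
\item For labels in $\R^k$, we prove a square-root lower bound for \emph{all} jointly convex surrogates with at most $k$ rejector outputs (Theorem~\ref{main}). The setting of \cite{cheng} is the case $k=1$ with the squared error.
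\item We show that the threshold is exact for every regression loss covered, and that the exponent $1/2$ is exact for the squared error (Proposition~\ref{upper}).
\item We turn the lower bound into an $n^{-1/4}$ lower bound for empirical risk minimization, under conditions in which a linear transfer bound gives $O(n^{-1/2})$ (Theorem~\ref{erm}).
\end{itemize}

\section{Preliminaries}

This section recalls the target problem and the existing surrogate.

\subsection{Regression with Cost-based Rejection}

Let $x$ be an instance and $y\in\R^k$ its label. A prediction $h\in\R^k$ has loss $\rho(h-y)$, where throughout
\[
\rho:\R^k\to[0,\infty)\ \text{is convex},\qquad \rho(0)=0,\qquad \rho(v)\to\infty\ \text{ as }\|v\|\to\infty .
\]
This covers the squared, absolute, Huber and pinball losses. A rejection costs a constant $c>0$. Our lower bounds therefore also apply to frameworks that allow more general costs.

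For a label distribution $P$ with bounded support, put
\[
\Lambda(h,P)=\E_{y\sim P}[\rho(h-y)],\qquad D(P)=\min_h\Lambda(h,P).
\]
The Bayes rule predicts a minimizer of $\Lambda(\cdot,P)$ if $D(P)<c$ and rejects if $D(P)>c$. For the squared error, $D(P)$ is the variance \cite{zaoui,cheng}.

\subsection{The Existing Surrogate}

For $k=1$ and a binary loss $\ell$, the surrogate of \cite{cheng} is
\[
(h-y)^2\,\ell(r,-1)+c\,\ell(r,+1),
\]
and the prediction $h$ is accepted when $r>0$. With the hinge loss and $|r|<1$, it equals $(h-y)^2(1+r)+c(1-r)$. Its Hessian in $(h,r)$ has determinant $-4(h-y)^2$, so it is convex in each argument but not jointly.

\section{Jointly Convex Surrogates}

We now define the class of surrogates to which the lower bound applies, and give two members of it.

\subsection{Surrogates and Regret Transfer}

\begin{definition}[Jointly convex surrogate]
A jointly convex surrogate with $m$ rejector outputs consists of a nonempty convex set $\mathcal Z\subseteq\R^k\times\R^m$ of scores, an acceptance set $\mathcal A\subseteq\mathcal Z$, and a loss $\psi:\mathcal Z\times\R^k\to[0,\infty)$, all measurable. Each $\psi(\cdot,y)$ is convex, and each $\psi(z,\cdot)$ is bounded on bounded sets. At the score $z=(h,r)$, the model predicts $h$ if $z\in\mathcal A$ and rejects otherwise.
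\end{definition}

As in \cite{cheng,mao}, the output of the regressor is the prediction. The acceptance set may have any shape and may depend on both $h$ and $r$. The conditional regrets of a score are
\begin{align*}
\reg(z,P)&=\Lambda(h,P)\,\I[z\in\mathcal A]+c\,\I[z\notin\mathcal A]-\min\{D(P),c\},\\
\reg_\psi(z,P)&=\E_P[\psi(z,y)]-\inf_{z'\in\mathcal Z}\E_P[\psi(z',y)].
\end{align*}
For a model $f:\mathcal X\to\mathcal Z$, the regrets $R(f)-R^*$ and $R^\psi(f)-R^{\psi*}$ are their expectations over $x$, with $z=f(x)$ and $P$ the law of $y$ given $x$.

\begin{definition}[Calibration and transfer function]
Let $\mathcal P$ be a set of label distributions. The surrogate is calibrated on $\mathcal P$ if, for each $P\in\mathcal P$, $\reg_\psi(z_j,P)\to0$ implies $\reg(z_j,P)\to0$. A transfer function on $\mathcal P$ is a nondecreasing function $\xi$ with $\xi(u)\to0$ as $u\to0$ such that
\[
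R(f)-R^*\le\xi\big(R^\psi(f)-R^{\psi*}\big)
\]
for all models $f$ and all data distributions whose conditional label distributions lie in $\mathcal P$.
\end{definition}

Taking a single instance shows that a surrogate with a transfer function is calibrated. No transfer function is $o(u)$, because a fixed mistake can be confined to instances of small probability.

\subsection{Two Surrogate Loss Functions}

Both examples rest on the convexity of the perspective $(v,t)\mapsto t\rho(v/t)$ for $t>0$. For the squared error and $m=1$, let
\[
\psi_1(h,r,y)=\frac{\|h-y\|^2}{1-r}+c(1-r),\qquad r<1,
\]
and accept when $r>0$. This is the classical device for estimating location and scale together \cite{huber,owen}. For general $\rho$ and $m=k+1$, write $r=(r_0,g)\in[-1,1]\times\R^k$, let
\[
\psi_2(h,r,y)=\rho(h-y)+(2+r_0)\,\rho\Big(\frac{g}{2+r_0}-y\Big)+c(1-r_0),
\]
and accept when $r_0>0$. This follows the perspective formulation of disjunctive convex programs \cite{ceria}.

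\begin{prop}\label{upper}
Both losses are jointly convex. On all distributions with bounded labels, $\psi_1$ has the transfer function $\xi(u)=u+2\sqrt{cu}$, and $\psi_2$ has the transfer function $\xi(u)=u$.
\end{prop}

The proof is in Appendix~\ref{app:upper}. The loss $\psi_2$ looks wasteful, since its rejector solves the whole regression problem a second time. We show next that none of its rejector outputs can be saved.

\section{Theoretical Analysis}

We first state the lower bound on regret transfer and then derive its consequence for learning from a sample.

\subsection{Regret Transfer Lower Bound}

\begin{thm}\label{main}
For every $k$, $\rho$ and $c$, there is a family $\mathcal P$ of label distributions with a common bounded support for which the following holds. Consider any jointly convex surrogate with $m\le k$ rejector outputs that is calibrated on $\mathcal P$. There is $C_0>0$ such that, for every sufficiently small $\epsilon>0$, some $P\in\mathcal P$ and some score $z$ satisfy
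\[
\reg(z,P)\ge\epsilon\qquad\text{and}\qquad\reg_\psi(z,P)\le C_0\epsilon^2 .
\]
In particular, every transfer function on $\mathcal P$ satisfies $\xi(u)\ge\sqrt{u/C_0}$ for all sufficiently small $u$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Together with Proposition~\ref{upper}, the theorem shows that a jointly convex surrogate can beat the square root if and only if it is allowed $m\ge k+1$ rejector outputs. For the squared error, it determines the best order of $\xi$ for every $m$:
\begin{center}
\begin{tabular}{lcc}
\hline
 & $1\le m\le k$ & $m\ge k+1$\\
\hline
convex in $h$ and in $r$ separately (hinge, as in \cite{cheng}) & $u$ & $u$\\
jointly convex & $\sqrt u$ & $u$\\
\hline
\end{tabular}
\end{center}

The obstruction is the curvature of the rejection boundary. For the squared error, describe a distribution by the $k+1$ numbers $\E[y]$ and $\E\|y\|^2$. The boundary $D=c$ is then a paraboloid. To beat the square root, the minimal surrogate risk must bend sharply across this surface at every one of its points.

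If $h$ is held fixed, optimality of $r$ imposes only $m$ linear conditions on the distribution. For $m\le k$, each point therefore lies on a line along which $r$ stays optimal. This dimension count comes from \cite{ra,ffw}. We prove a quantitative version in which $h$ may move, and this is where joint convexity is used. If the line crosses the boundary at a suitable point, the bend there is mild. Otherwise the lines are tangent and carry the bend away from the curved boundary, where a new bend must appear. A maximum principle shows that a function of bounded slope cannot accumulate bends in this way.

The proof also shows that ordinary auxiliary outputs do not help. One may add any number of outputs that consistently estimate smooth statistics of $P$, such as moments or the variance, without counting them in $m$ (see the end of Appendix~\ref{app:main}).

\subsection{Estimation Error Lower Bound}

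Suppose that a model class contains a minimizer of the surrogate risk and that its outputs have Rademacher complexity $O(n^{-1/2})$. For a bounded Lipschitz surrogate with a linear transfer function, the argument of \cite[Section 4.2]{cheng} gives target regret $O(n^{-1/2})$ for empirical risk minimization. With joint convexity and $m\le k$, this conclusion is false.

\begin{thm}\label{erm}
In the setting of Theorem~\ref{main}, suppose that $\mathcal Z$ is compact and $\psi$ is continuous. There is $C>0$ such that, for every large $n$, there are a data distribution with conditional label distributions in $\mathcal P$ and a class $\mathcal F$ of models with the following properties. The class contains a minimizer of $R^\psi$ over all models, and each of its $k+m$ coordinate classes has Rademacher complexity at most $C/\sqrt n$. With probability at least $0.9$ over $n$ i.i.d.\ examples, every minimizer $\hat f\in\mathcal F$ of the empirical surrogate risk satisfies
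\[
R(\hat f)-R^*\ge\tfrac12\,n^{-1/4}.
\]
\end{thm}

The proof is in Appendix~\ref{app:erm}.

\section{Conclusion}

With the scalar rejector of Cheng et al., a linear regret transfer bound requires a nonconvex surrogate. For labels in $\R^k$, joint convexity limits the transfer rate to the square root until the rejector has $k+1$ outputs, at which point the linear rate returns. This threshold is the same for all the regression losses considered and all rejection costs.

\appendix

\section{Proof of Proposition \ref{upper}}\label{app:upper}

Each nonlinear term is $\rho$ or its perspective, composed with an affine map of the score. Hence both losses are jointly convex.

Fix $P$ and write $\Lambda=\Lambda(h,P)$ and $D=D(P)$. Call the decision \emph{wrong} if it accepts with $D>c$ or rejects with $D<c$. Then
\[
\reg(z,P)=(\Lambda-D)\,\I[z\in\mathcal A]+|D-c|\,\I[\text{wrong}].
\]

For $\psi_1$, put $s=1-r$. The surrogate regret is
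\[
u=\frac{\Lambda-D}{s}+\Big(\frac Ds+cs-2\sqrt{cD}\Big).
\]
Both terms are nonnegative, and the first is at least $\Lambda-D$ on acceptance. If the decision is wrong, then $1$ lies between $s$ and $\sqrt{D/c}$. The second term is then at least $d^2$, where $d=|\sqrt D-\sqrt c|$. Since $|D-c|\le d^2+2\sqrt c\,d$, we get $\reg\le u+2\sqrt{cu}$.

For $\psi_2$, the minimal conditional risk is $3D+c-|D-c|$. Therefore
\[
\reg_{\psi_2}\ge(\Lambda-D)+\big(|D-c|+r_0(D-c)\big).
\]
The last bracket is nonnegative, and it is at least $|D-c|$ if the decision is wrong. Thus $\reg\le\reg_{\psi_2}$. Taking expectations over $x$ and using Jensen's inequality proves both bounds. \qed

\section{Proof of Theorem \ref{main}}\label{app:main}

\subsection{A Family with a Curved Rejection Boundary}

We write points of $\R^{k+1}$ as $q=(\mu,\tau)\in\R^k\times\R$.

\begin{lemma}\label{family}
There are a simplex $S\subset\R^{k+1}$ and mutually absolutely continuous, compactly supported probability densities $p_q$, $q\in S$, depending affinely on $q$, with the following properties. The interior of $S$ contains the closure of a set $U=U_0\times(-\tau_0,\tau_0)$, where $U_0$ is an open ball, and there is a smooth $\varphi:U_0\to(-\tau_0/2,\tau_0/2)$ such that:
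\begin{enumerate}
\item[(i)] For $q\in U$, $\Lambda(\cdot,p_q)$ has a unique minimizer $h^*(q)$. The map $h^*$ is smooth, with bounded first and second derivatives.
\item[(ii)] $\|\nabla\varphi\|\le1$ and $2I\preceq\nabla^2\varphi\preceq4I$.
\item[(iii)] For $q\in U$, $c-D(p_q)$ has the sign of $\Delta(q):=\tau+\varphi(\mu)$, and $|c-D(p_q)|\ge|\Delta(q)|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be an open ball centered at $0$ with $\rho>0$ near its boundary. Since $\rho(0)=0$, the function $\rho$ is not monotone along any diameter of $\Omega$. This has two consequences.
\begin{enumerate}
\item[(a)] For $e\ne0$, the nonnegative measure $\partial_e^2\rho$ does not vanish on $\Omega$.
\item[(b)] The functions $1,\partial_1\rho,\dots,\partial_k\rho,\rho$ are linearly independent in $L^\infty(\Omega)$.
\end{enumerate}
Indeed, if (a) fails, the mollifications of $\rho$ are affine in the direction $e$ on slightly smaller balls. If (b) fails, they are constant or solve a scalar equation $f'=a_0+a_1f$ along a fixed direction. In each case they are monotone along a fixed diameter, and so is their limit $\rho$.

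Choose smooth compactly supported densities $p^-$ and $p^+$ with $D(p^-)<c<D(p^+)$. It suffices to concentrate $p^-$ near a point, and to make $p^+$ so flat that $\{y:\rho(h-y)\le4c\}$ has mass at most $1/2$ for every $h$. The set
\[
H=\{h:\rho(h-y)\le2c\ \text{for some }y\in\operatorname{supp}p^-\cup\operatorname{supp}p^+\}
\]
is bounded. Let $p^0$ be a smooth compactly supported density that is positive on $H-\Omega$.

On mixtures of $p^-,p^+,p^0$, the minimizers of $\Lambda$ stay in a compact set, so $D$ is continuous. Hence some mixture $\bar p$, in which $p^0$ has weight in $(0,1/2)$, satisfies $D(\bar p)=c$. A minimizer $\bar h$ of $\Lambda(\cdot,\bar p)$ lies in $H$, since otherwise its risk would exceed $c$. Thus $\bar p>0$ on $\bar h-\Omega$. By (a), the smooth function $\Lambda(\cdot,\bar p)=\rho*\bar p$ has a positive definite Hessian $\Sigma$ at $\bar h$.

By (b), we can choose $w_q\in C_c^\infty(\bar h-\Omega)$, linear in $q$, such that
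\[
\int w_q=0,\qquad\int w_q(y)\nabla\rho(\bar h-y)\,dy=-(3\Sigma)^{1/2}\mu,\qquad\int w_q(y)\rho(\bar h-y)\,dy=-\tau .
\]
Put $p_q=\bar p+w_q$. On a small simplex $S$ around $0$, we have $\bar p/2\le p_q\le2\bar p$. The function $\Lambda(h,p_q)$ is smooth in $(h,q)$, and
\[
\Lambda(\bar h+v,p_q)=c-\tau-v\cdot(3\Sigma)^{1/2}\mu+\tfrac12v^\top\Sigma v+O(\|(v,q)\|^3).
\]
The implicit function theorem and convexity in $h$ give (i) near $0$, together with
\[
D(p_q)=c-\tau-\tfrac32\|\mu\|^2+O(\|q\|^3).
\]
A second application describes $\{D=c\}$ near $0$ as a smooth graph $\tau=-\varphi(\mu)$, where $\varphi(\mu)=\frac32\|\mu\|^2+O(\|\mu\|^3)$. Also $\partial_\tau D\le-1/2$ near $0$. Taking $\tau_0$ and then $U_0$ small gives (ii) and (iii).
\end{proof}

Let $\mathcal P=\{p_q:q\in U\}$. For the rest of this appendix, fix a surrogate as in Theorem~\ref{main}.

\subsection{Consequences of Convexity and Calibration}

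For a score $z$, let $V_z(q)=\int\psi(z,y)p_q(y)\,dy$. On $S$, this is nonnegative, affine in $q$ and convex in $z$. The minimal surrogate risk $F=\inf_zV_z$ is concave and bounded on $S$.

Choose $K$ so that $S$ contains the ball of radius $1/K$ around each point of $U$. Every affine function $V$ that is nonnegative on $S$ then satisfies
\begin{equation}\label{grad}
\|\nabla V\|\le K\,V(q)\qquad(q\in U).
\end{equation}
Put $G=K(1+\sup_SF)$. By \eqref{grad}, $\|\nabla V_z\|\le G$ whenever $z$ has surrogate regret at most $1$ at some $q\in U$. It follows that $F$ is $G$-Lipschitz on $U$.

The infimum defining $F$ need not be attained. We therefore work with the closure $\mathcal K$ of the set $\{(h,V_z):z=(h,r)\in\mathcal Z\}$, which lies in a finite-dimensional space. A \emph{certificate at} $q\in U$ is a triple $(\lambda,a,b)\in\R^{k+1}\times\R\times\R^k$ with $\|\lambda\|=1$ and
\begin{equation}\label{cert}
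|\lambda\cdot\nabla V-a-b\cdot h|\le K\big(V(q)-F(q)\big)\qquad\text{for all }(h,V)\in\mathcal K .
\end{equation}
The negative of a certificate is a certificate. Since $F$ is continuous, a limit of certificates at points $q_j\to q\in U$ is a certificate at $q$.

\begin{lemma}\label{certificate}
For each $q\in U$ there is an affine map $J:\R^{k+m}\to\R^{k+1}$ such that
\begin{equation}\label{J}
\|\nabla V_z-J(z)\|\le K\big(V_z(q)-F(q)\big)\qquad\text{for all }z\in\mathcal Z .
\end{equation}
Moreover, a certificate at $q$ exists.
\end{lemma}

\begin{proof}
We use the following fact about convex conjugates \cite[Theorem 16.4]{rock}. If the relative interiors of the domains of finitely many proper convex functions $f_i$ have a common point, then
\[
\Big(\sum_if_i\Big)^*(0)=\min\Big\{\sum_if_i^*(g_i):\sum_ig_i=0\Big\},
\]
and the minimum is attained.

Write $q=\sum_i\pi_iv_i$, where the $v_i$ are the vertices of $S$ and the $\pi_i>0$ sum to one. Apply the fact to $f_i(z)=\pi_iV_z(v_i)$, with common domain $\mathcal Z$. The left side equals $-F(q)$. Thus the affine functions $\ell_i(z)=(g_i\cdot z-f_i^*(g_i))/\pi_i$ satisfy $\ell_i(z)\le V_z(v_i)$ and $\sum_i\pi_i\ell_i(z)=F(q)$.

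Let $A_z$ be the affine function on $\R^{k+1}$ with $A_z(v_i)=\ell_i(z)$, and let $J(z)=\nabla A_z$. Then $J$ is affine. The function $V_z-A_z$ is nonnegative on $S$ and equals $V_z(q)-F(q)$ at $q$. So \eqref{grad} gives \eqref{J}.

Write $J(h,r)=J_0+J_1h+J_2r$. The matrix $J_2$ has $k+1$ rows and $m\le k$ columns, so some unit vector $\lambda$ satisfies $\lambda^\top J_2=0$. With $a=\lambda\cdot J_0$ and $b=J_1^\top\lambda$, \eqref{J} gives \eqref{cert} for all scores, and hence on $\mathcal K$.
\end{proof}

This is the only place where $m\le k$ is used.

\begin{lemma}\label{tangent}
For each $q\in U$ with $\Delta(q)\ge0$, there is an affine function $V^q$ with $V^q(q)=F(q)$ and $(h^*(q),V^q)\in\mathcal K$. If $\Delta(q)=0$, it can be chosen to be a limit of functions $V_z$ with $z\notin\mathcal A$.
\end{lemma}

\begin{proof}
Suppose that $z_j=(h_j,r_j)$ are accepted scores with $V_{z_j}(q)\to F(q)$. Since $D(p_q)\le c$, calibration gives $\Lambda(h_j,p_q)\to D(p_q)$, and so $h_j\to h^*(q)$. By \eqref{grad}, a subsequence of $V_{z_j}$ converges, and its limit can serve as $V^q$. If $\Delta(q)>0$, calibration forces every minimizing sequence to be eventually accepted, which proves this case.

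Let $\Delta(q)=0$ and $\delta>0$. The set $\{z:V_z(q)\le F(q)+\delta\}$ is convex. By the Lipschitz bounds above, it contains all sufficiently good scores for all points sufficiently close to $q$. Such points occur with both signs of $\Delta$, so by calibration the set contains an accepted score and a rejected score. Repeated bisection of the segment between them gives $z\in\mathcal A$ and $z'\notin\mathcal A$ in the set, with $\|z-z'\|\le\delta$.

Let $\delta\to0$. The accepted scores give $V^q$ as above. We have $V_z(q)-V_{z'}(q)\to0$, and \eqref{J} gives $\nabla V_z-\nabla V_{z'}\to0$. The rejected scores therefore give the same limit.
\end{proof}

Fix these functions. They satisfy $V^q\ge F$ on $S$ and $\|\nabla V^q\|\le G$. Define
\[
E(q,q')=V^q(q')-F(q')\ge0 .
\]
This is the surrogate regret at $q'$ of a limiting score that is optimal at $q$. It is convex in $q'$ and vanishes at $q'=q$.

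Let $q_0,q,q'\in U$ have $\Delta\ge0$, and let $(\lambda,a,b)$ be a certificate at $q_0$. Applying \eqref{cert} twice gives
\begin{equation}\label{two}
\big|\lambda\cdot(\nabla V^q-\nabla V^{q'})-b\cdot(h^*(q)-h^*(q'))\big|\le K\big(E(q,q_0)+E(q',q_0)\big).
\end{equation}
We also have the identity $E(q_0,q)+E(q,q_0)=(\nabla V^{q_0}-\nabla V^q)\cdot(q-q_0)$. If $q=q_0+s\lambda+v$ with $0\le s\le1/(2K)$, then this identity and \eqref{two} with $q'=q_0$ give
\begin{equation}\label{growth}
E(q_0,q)+\tfrac12E(q,q_0)\le s\|b\|\,\|h^*(q)-h^*(q_0)\|+2G\|v\| .
\end{equation}

\subsection{Reduction to Tangent Certificates}

Let $Q(\mu,t)=(\mu,t-\varphi(\mu))$ be the point above $\mu$ with $\Delta=t$. For $0\le t\le\tau_0/2$, define
\[
\gamma(t)=\inf_{\mu\in U_0}E\big(Q(\mu,0),Q(\mu,t)\big).
\]
Each function of $t$ in this infimum is convex, nonnegative and zero at $0$. Hence $\gamma$ is nondecreasing. It suffices to prove
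\begin{equation}\label{goal}
\gamma(t)=O(t^2)\qquad\text{as }t\to0 .
\end{equation}
Indeed, take $t=2\epsilon$. By Lemma~\ref{tangent}, some rejected score has surrogate regret at most $\gamma(t)+t^2$ at some point $Q(\mu,t)$. By Lemma~\ref{family}(iii), its target regret there is at least $\epsilon$. The statement about $\xi$ follows by taking a single instance.

\paragraph{Bounded certificates.}
For each integer $B$, consider the set of $\mu\in U_0$ for which $Q(\mu,0)$ has a certificate with $|a|+\|b\|\le B$. These sets are closed in $U_0$, and they cover $U_0$ by Lemma~\ref{certificate}. By the Baire category theorem, one of them contains a closed ball $\mathcal B$, with center $\mu_c$ and radius $d>0$. Fix this $B$ and $\mathcal B$.

Call an interior point $\mu_0$ of $\mathcal B$ \emph{regular} if it is a local minimizer of $F(Q(\mu,0))+M\|\mu-\mu_1\|^2$ for some $M$ and $\mu_1$. Taking $M$ large shows that regular points are dense in $\mathcal B$. Call a certificate at $q_0=Q(\mu_0,0)$ \emph{tangent} if $\lambda\cdot\nabla\Delta(q_0)=0$.

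\paragraph{A certificate that is not tangent.}
Suppose that $\mu_0$ is regular and that some certificate at $q_0=Q(\mu_0,0)$ has $\theta:=\lambda\cdot\nabla\Delta(q_0)\ne0$. After a change of sign, $\theta>0$. Write $\lambda=(e,\lambda_\tau)$. For small $s>0$ we have $\Delta(q_0+s\lambda)>0$, so \eqref{growth} gives
\[
E(q_0,q_0+s\lambda)=O(s^2).
\]
By regularity, the nonnegative function $\mu\mapsto E(q_0,Q(\mu,0))$ is bounded above near $\mu_0$ by a smooth function that vanishes at $\mu_0$. That smooth function has a local minimum at $\mu_0$, so
\[
E\big(q_0,Q(\mu_0-se,0)\big)=O(s^2).
\]
The midpoint of $q_0+s\lambda$ and $Q(\mu_0-se,0)$ is $Q(\mu_0,t)$, where
\[
t=\tfrac12\big(s\lambda_\tau+\varphi(\mu_0)-\varphi(\mu_0-se)\big)=\tfrac12\theta s+O(s^2).
\]
Every small $t>0$ arises in this way. Convexity of $E(q_0,\cdot)$ now gives \eqref{goal}.

We may therefore assume that all certificates over regular points are tangent. By density and compactness, \emph{for every $\mu_0\in\mathcal B$ there is then a tangent certificate at $Q(\mu_0,0)$ with $\|b\|\le B$}.

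\subsection{A Maximum Principle}

For small $\epsilon>0$, put $\eta=4K\epsilon$ and
\[
T_\epsilon(\mu)=\frac{F(Q(\mu,\epsilon))-F(Q(\mu,0))}{\epsilon}.
\]
This function is continuous, and $|T_\epsilon|\le G$. Below, $C$ denotes constants that depend only on $K$, $G$, $B$ and the derivative bounds for $h^*$.

\begin{lemma}\label{second}
For all sufficiently small $\epsilon$ and every $\mu_0$ with $\|\mu_0-\mu_c\|\le d/2$, there is $e\in\R^k$ with $\|e\|\le1$ such that
\[
T_\epsilon(\mu_0+\eta e)+T_\epsilon(\mu_0-\eta e)-2T_\epsilon(\mu_0)\ge\eta^2\Big(\frac{\gamma(\epsilon/2)}{\epsilon^2}-C\Big).
\]
\end{lemma}

\begin{proof}
Take $\epsilon\le\min\{1,\tau_0/2\}$ so small that $\eta\le\min\{d/2,1/(2K)\}$ and $\eta^2\le4\epsilon$. Let $(\lambda,a,b)$ be a tangent certificate at $q_0=Q(\mu_0,0)$ with $\|b\|\le B$. Then $\lambda=(e,-\nabla\varphi(\mu_0)\cdot e)$, where $1/2\le\|e\|^2\le1$. For $0\le s\le\eta$, put
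\[
\omega(s)=\varphi(\mu_0+se)-\varphi(\mu_0)-s\nabla\varphi(\mu_0)\cdot e,\qquad t(s)=\epsilon-\tfrac12s(\eta-s).
\]
Lemma~\ref{family}(ii) gives $1\le\omega''\le4$. Therefore
\begin{equation}\label{path}
0\le\omega\le2s^2,\qquad\omega'\ge s,\qquad\epsilon/2\le t\le\epsilon,\qquad\omega'-t'\ge\eta/2\ge2Kt .
\end{equation}
The dip in $t(s)$ is chosen to give the last inequality, which will absorb an error term.

With $\nu=(0,1)\in\R^k\times\R$, consider the two curves
\[
q^-(s)=Q(\mu_0+se,0)=q_0+s\lambda-\omega(s)\nu,\qquad q^+(s)=q^-(s)+t(s)\nu .
\]
Let $T(s)=\big(F(q^+)-F(q^-)\big)/t$. This function is Lipschitz, with $T(0)=T_\epsilon(\mu_0)$ and $T(\eta)=T_\epsilon(\mu_0+\eta e)$. Write $V^\pm=V^{q^\pm}$ and define
\begin{align*}
X&=\lambda\cdot(\nabla V^+-\nabla V^-),\\
\alpha&=E(q^+,q^-)=t\,(T-\nu\cdot\nabla V^+)\ge0,\\
\beta&=E(q^-,q^+)=t\,(\nu\cdot\nabla V^--T)\ge\gamma(\epsilon/2).
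\end{align*}

\emph{The derivative of $T$.}
The function $V^\pm$ touches $F$ from above at $q^\pm$. So wherever $s\mapsto F(q^\pm(s))$ is differentiable in $(0,\eta)$, its derivative is $\nabla V^\pm\cdot(q^\pm)'$. For almost every $s$, it follows that
\[
tT'=X+(t'-\omega')\,\nu\cdot\nabla V^++\omega'\,\nu\cdot\nabla V^--t'T .
\]
Multiplying by $t$ and regrouping gives
\begin{equation}\label{deriv}
t^2T'=tX+(\omega'-t')\alpha+\omega'\beta .
\end{equation}

\emph{The size of $X$.}
By \eqref{growth} with $v=-\omega\nu$, we have $E(q^-,q_0)\le C\epsilon^2$. Expanding the affine function $V^+-V^-$ around $q^-$ gives
\[
E(q^+,q_0)-E(q^-,q_0)=(V^+-V^-)(q_0)=\alpha-sX-\omega\,\frac{\alpha+\beta}{t}\le\alpha+s|X| .
\]
Put $\zeta=b\cdot\partial_\tau h^*(q_0)$, so that $|\zeta|\le C$. The segment from $q^-$ to $q^+$ lies within distance $C\epsilon$ of $q_0$. Hence
\[
\big|b\cdot(h^*(q^+)-h^*(q^-))-t\zeta\big|\le C\epsilon^2 .
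\]
Inserting these three estimates into \eqref{two} yields
\[
|X-t\zeta|\le K\alpha+Ks|X-t\zeta|+C\epsilon^2 .
\]
Since $Ks\le1/2$, we obtain
\begin{equation}\label{X}
X\ge t\zeta-2K\alpha-C\epsilon^2 .
\end{equation}

\emph{Integration.}
Substitute \eqref{X} into \eqref{deriv}. The coefficient of $\alpha$ becomes $\omega'-t'-2Kt$, which is nonnegative by \eqref{path}. Thus, for almost every $s$,
\[
T'(s)\ge\zeta-C\epsilon+s\,\frac{\gamma(\epsilon/2)}{\epsilon^2}.
\]
Integrating over $[0,\eta]$ and using $\epsilon=\eta/(4K)$ gives
\[
T_\epsilon(\mu_0+\eta e)-T_\epsilon(\mu_0)\ge\eta\zeta+\frac{\eta^2}{2}\Big(\frac{\gamma(\epsilon/2)}{\epsilon^2}-C\Big).
\]
The certificate $(-\lambda,-a,-b)$ gives the same inequality with $(-e,-\zeta)$ in place of $(e,\zeta)$. Adding the two inequalities proves the lemma.
\end{proof}

To finish, let $\mu_0$ maximize $T_\epsilon(\mu)-8Gd^{-2}\|\mu-\mu_c\|^2$ over $\mathcal B$. Since $|T_\epsilon|\le G$, comparison with $\mu_c$ shows that $\|\mu_0-\mu_c\|\le d/2$. By maximality, the second difference in Lemma~\ref{second} is at most $16Gd^{-2}\eta^2$. Therefore
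\[
\gamma(\epsilon/2)\le(C+16Gd^{-2})\,\epsilon^2
\]
for all sufficiently small $\epsilon$. This is \eqref{goal}, and Theorem~\ref{main} follows. \qed

\paragraph{Auxiliary outputs.}
Suppose that the scores have further coordinates $g$, and that $g$ tends to $g^*(q)$ along every minimizing sequence at $q$, where $g^*$ is $C^2$. The proof used only two properties of $h^*$: Lemma~\ref{tangent} and the bounds on its first two derivatives. After shrinking $U$, both hold for $(h^*,g^*)$. The proof therefore applies with $(h,g)$ in place of $h$, whatever the dimension of $g$.

\section{Proof of Theorem \ref{erm}}\label{app:erm}

By compactness and continuity, conditional surrogate risks attain their minima, and $\psi$ is bounded for labels in the common support of $\mathcal P$.

Choose $P_1,P_2\in\mathcal P$ with $D(P_1)>c>D(P_2)$, and let $z_1,z_2$ be optimal scores for them. By calibration, $z_1$ is rejected and hence is not optimal for $P_2$. The two distributions are mutually absolutely continuous, so there is $\delta>0$ with
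\[
P_1\big(\psi(z_2,y)\le\psi(z_1,y)-\delta\big)\ge\delta .
\]
Let $P$ and $z$ be given by Theorem~\ref{main} for $\epsilon=n^{-1/4}$, and let $z^*$ be optimal for $P$.

With probability $1/2$, let $x=-1$ and $y\sim P$. Otherwise, let $x$ be uniform on $[0,1]$ and $y\sim P_1$. The model $f^*$ that equals $z^*$ at $-1$ and $z_1$ on $[0,1]$ minimizes $R^\psi$.

Put $N=\lceil M\sqrt n\rceil$, with $M$ chosen below. For $A\subset[0,1]$ with $|A|\le N$, let $f_A$ equal $z$ at $-1$, $z_2$ on $A$, and $z_1$ elsewhere. Let $\mathcal F$ consist of $f^*$ and all the $f_A$. Subtracting $f^*$ does not change the Rademacher complexity, and the sample points in $[0,1]$ are almost surely distinct. Each coordinate class therefore has complexity at most $\operatorname{diam}(\mathcal Z)(\sqrt n+N)/n=O(n^{-1/2})$.

The sum
\[
\sum_{i=1}^n\I[x_i=-1]\big(\psi(z,y_i)-\psi(z^*,y_i)\big)
\]
has mean at most $C_0\sqrt n$ and variance $O(n)$. For a large constant $M$, Chebyshev's inequality shows that it is less than $\delta N$ with probability at least $0.95$. For large $n$, with probability at least $0.95$, at least $N$ examples satisfy $x_i\in[0,1]$ and $\psi(z_2,y_i)\le\psi(z_1,y_i)-\delta$.

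When both events occur, some $f_A$ has smaller empirical risk than $f^*$. Every empirical minimizer then takes the value $z$ at $-1$, so its target regret is at least $\epsilon/2$. \qed

\section{Limitations}

The lower bound uses the fact that the loss is convex in the prediction itself. If one drops the first term of $\psi_2$ and predicts the ratio $g/(2+r_0)$, the linear bound survives with $k+1$ outputs in total. The deployed regressor is then a quotient of two models, which in general lies outside the class being trained.

The constant $C_0$ must depend on the surrogate, since $\psi$ can be rescaled, and our use of the Baire category theorem leaves it nonexplicit. We have shown that the square root is attained with one rejector output only for the squared error. Finally, Theorem~\ref{erm} is a worst-case statement: its class depends on $n$ and couples the regressor with the rejector, and faster rates may hold for particular classes.

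\end{document}
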